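# A short convergence proof for a conjugate gradient method in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Abdollahi and Fatemi. Their conjugate gradient method minimizes a convex function on $\mathbb{R}^n$ by Armijo backtracking on its exactly evaluated Moreau-Yosida regularization. Assuming only that the regularization is bounded below, we show that its gradients at the iterates tend to zero and that every accumulation point of the iterates is optimal. The proof consists of a completed square, a norm estimate and two substitutions into the definition of the regularization. It uses neither generalized Hessians nor any continuity property of the gradient.

*Keywords:* Conjugate gradient method, nonsmooth convex optimization, Moreau-Yosida regularization, Armijo line search.

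*AMS Subject Classification 2010:* 90C25, 90C06, 65K05.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is convex and possibly nondifferentiable. Large instances arise, for example, in image restoration with an $\ell_1$ penalty.

Conjugate gradient methods suit large problems because they store only a few vectors. Their iterations have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{2}$$

where $g_k$ is a gradient at $x_k$. To apply them to (1), one replaces $f$ by its Moreau-Yosida regularization [11]

$$F(x)=\min_{z\in\mathbb{R}^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}, \tag{3}$$

where $\lambda>0$ and $\|\cdot\|$ is the Euclidean norm. Methods of this kind were studied by Li [9], by Yuan, Wei and Li [14], by Yuan, Meng and Li [13], and recently by Jauny and Kumar [8].

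Abdollahi and Fatemi [1] adapted the parameter $\beta_k$ of Fatemi [5] to this setting and called the resulting algorithm NCG. Their main result [1, Theorem 2] states that $\liminf_k\|\nabla F(x_k)\|=0$ and that every accumulation point of $\{x_k\}$ solves (1). It assumes that the initial level set of $F$ is bounded, that $F$ is bounded below, and that generalized Hessians of $F$ are bounded along the iterates.

We know of no other published proof of this theorem, but a shorter one can be assembled from standard results. One shows that $\nabla F$ is Lipschitz continuous, deduces the descent lemma, and applies the theory of Armijo's rule [3] for gradient-related directions, as in [4, Proposition 7]. The continuity of $\nabla F$ then handles the accumulation points. Our proof dispenses with this regularity theory as well. Its features are the following.

- The line search and the accumulation points are each handled by choosing a trial point $z$ in (3).
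- One fixed step length passes the Armijo test at every iteration, so no rejected step has to be examined.
- Only the lower bound on $F$ is assumed, and the lower limit is improved to a limit.

The individual devices are not new. The quadratic upper bound in Lemma 1 expresses the known fact that Moreau envelopes are upper-$C^2$ [12, Example 10.32]. Mohammadi [10] and Aragón-Artacho, Campoy, Pérez-Aros and Torregrosa-Belén [2] base line search methods on bounds of this type, and theirs is the work closest to our approach. The two direction estimates are those of [1, Lemmas 1 and 2], which we prove afresh by the square-completion idea of Hager and Zhang [6]. The step threshold is the usual one [4], and the closing convexity argument is classical. Our contribution is to reduce the theorem to these few computations.

Section 2 recalls the regularization and the parameter $\beta_k$, and Section 3 estimates the search directions. Section 4 states the algorithm and proves the theorem. Section 5 compares the available proofs and records two by-products.

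## 2 A brief review

A finite convex function on $\mathbb{R}^n$ is continuous. The expression in braces in (3) is therefore continuous and strongly convex in $z$, and has a unique minimizer $p(x)$. Put

$$g(x)=\frac{x-p(x)}{\lambda},\qquad\text{so that}\qquad F(x)=f(p(x))+\frac\lambda2\|g(x)\|^2. \tag{4}$$

**Lemma 1.** *For all $x,h\in\mathbb{R}^n$,*

$$F(x+h)\le F(x)+g(x)^Th+\frac1{2\lambda}\|h\|^2. \tag{5}$$

*Proof.* Taking $z=p(x)$ in the definition of $F(x+h)$ gives

$$F(x+h)\le f(p(x))+\frac1{2\lambda}\|\lambda g(x)+h\|^2.$$

Expand the square and use (4). □

The vector $g(x)$ is the gradient $\nabla F(x)$ used in [1]. Indeed, $F$ is convex, being a partial minimum of a jointly convex function. Hence (5), applied to $-h$, gives

$$F(x+h)\ge 2F(x)-F(x-h)\ge F(x)+g(x)^Th-\frac1{2\lambda}\|h\|^2,$$

and together with (5) this shows that $\nabla F(x)=g(x)$. The observation only reconciles the notation, since the proof below works directly with (4).

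We now recall the parameter of NCG. Fix $\gamma>0$, $t>0$ and $0<c<1$, and write

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \tau=\frac{t}{1+t^2}\in\Big(0,\frac12\Big].$$

Formulas (17) and (18) of [1] read

$$\beta_k=\Big(y_k-\frac{\|y_k\|^2}{4c}\frac{d_k}{T_k}-\tau s_k\Big)^T\frac{g_{k+1}}{T_k}, \tag{6}$$

$$T_k=\max\Big\{\gamma\|d_k\|\|y_k\|,\ \|d_k\|\|s_k\|,\ |d_k^Ty_k|,\ \frac{\|y_k\|^2\,d_k^Tg_{k+1}}{4c\,(y_k-\tau s_k)^Tg_{k+1}}\Big\}. \tag{7}$$

We omit the last entry of (7) when its denominator vanishes. Any other convention giving it a finite value would do, because only the first two entries are used. The number $t$ may also vary with $k$.

## 3 Preliminary results

Set

$$C=\frac32+\frac1\gamma+\frac1{4c\gamma^2}.$$

The estimates we need for the search directions are

$$g_k^Td_k\le-(1-c)\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|. \tag{8}$$

They hold for $k=0$, since $d_0=-g_0$. For later indices they are a matter of algebra.

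**Lemma 2.** *If $d_k\ne0$ and $\alpha_k>0$, then the direction $d_{k+1}$ given by (2), (6) and (7) is well defined, and (8) holds with $k+1$ in place of $k$.*

*Proof.* We have $T_k\ge\|d_k\|\|s_k\|=\alpha_k\|d_k\|^2>0$. Write $g=g_{k+1}$, drop the index $k$, and put $u=d/T$. Then

$$d_{k+1}=-g+\Big(y^Tg-\frac{\|y\|^2}{4c}\,u^Tg-\tau s^Tg\Big)u. \tag{9}$$

Take the inner product with $g$ and complete the square. Since $s=\alpha Tu$, we get

$$g^Td_{k+1}=-(1-c)\|g\|^2-c\,\Big\|g-\frac{u^Tg}{2c}\,y\Big\|^2-\tau\alpha T(u^Tg)^2\le-(1-c)\|g\|^2.$$

By (7), $\|u\|\|y\|\le1/\gamma$ and $\|u\|\|s\|\le1$. Hence (9) and the Cauchy-Schwarz inequality give

$$\|d_{k+1}\|\le\Big(1+\frac1\gamma+\frac1{4c\gamma^2}+\tau\Big)\|g\|\le C\|g\|.\qquad\square$$

## 4 Global convergence

The method of [1] is as follows.

**Algorithm 1 (NCG).**

- *Step 1.* Fix $x_0\in\mathbb{R}^n$, positive numbers $\lambda,\gamma,\delta,t$, and $\sigma,c\in(0,1)$. Put $d_0=-g_0$ and $k=0$.
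- *Step 2.* If $g_k=0$, stop.
- *Step 3.* Let $\alpha_k$ be the first number $\alpha$ in the list $\delta,\delta/2,\delta/4,\dots$ for which
$$F(x_k+\alpha d_k)-F(x_k)\le\sigma\alpha\,g_k^Td_k. \tag{10}$$
- *Step 4.* Compute $x_{k+1}$ and $d_{k+1}$ from (2), (6) and (7). Increase $k$ by one and return to Step 2.

Step 3 spells out the backtracking rule intended in [1]. Since the theorem is asymptotic, Step 2 has no tolerance; the practical test $\|g_k\|<\epsilon$ is treated in Section 5. If the algorithm stops at $x_k$, we set $x_j=x_k$ for all $j>k$.

The convergence theorem in [1] is stated under three assumptions:

1. The set $\{x: F(x)\le F(x_0)\}$ is bounded.
2. $\inf F>-\infty$.
3. Matrices $V_k$ in the B-subdifferentials $\partial_Bg(x_k)$ form a bounded sequence.

We use only the second. Let $m\ge0$ be the least integer for which $a=\delta2^{-m}$ satisfies

$$\frac{aC^2}{2\lambda}\le(1-\sigma)(1-c). \tag{11}$$

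**Lemma 3.** *Algorithm 1 is well defined. At every iteration with $g_k\neq0$, the estimates (8) hold and $\alpha_k\ge a$.*

*Proof.* We argue by induction, starting from (8) for $k=0$. Suppose that (8) holds at $k$ and that $g_k\ne0$. By (8) and (11),

$$\frac a{2\lambda}\|d_k\|^2\le(1-\sigma)(1-c)\|g_k\|^2\le-(1-\sigma)g_k^Td_k.$$

Lemma 1 therefore gives

$$F(x_k+ad_k)-F(x_k)\le a\Big(g_k^Td_k+\frac a{2\lambda}\|d_k\|^2\Big)\le\sigma a\,g_k^Td_k.$$

Thus $a$ passes the test (10), so $\alpha_k$ exists and $\alpha_k\ge a$. Also $d_k\ne0$ by (8), and Lemma 2 gives (8) at $k+1$. □

**Theorem 1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, and suppose that $F$ is bounded below. Then the iterates of Algorithm 1 satisfy*

$$\lim_{k\to\infty}\|g_k\|=0,$$

*and every accumulation point of $\{x_k\}$ solves (1).*

*Proof.* Put $\kappa=\sigma a(1-c)>0$. By (10) and Lemma 3,

$$\kappa\|g_k\|^2\le F(x_k)-F(x_{k+1}), \tag{12}$$

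and this is trivially true once the algorithm has stopped. The sequence $\{F(x_k)\}$ is thus nonincreasing and bounded below. Its successive differences tend to zero, so $g_k\to0$.

Let $x_k\to x^*$ along a subsequence. Along the same subsequence, $p(x_k)=x_k-\lambda g_k\to x^*$. For every $z$, formulas (4) and (3) give

$$f(p(x_k))\le F(x_k)\le f(z)+\frac1{2\lambda}\|z-x_k\|^2.$$

Since $f$ is continuous, passing to the limit yields

$$f(x^*)\le f(z)+\frac1{2\lambda}\|z-x^*\|^2\qquad\text{for all }z\in\mathbb{R}^n. \tag{13}$$

Given $w\in\mathbb{R}^n$ and $0<\theta<1$, take $z=(1-\theta)x^*+\theta w$. By convexity, $f(z)\le(1-\theta)f(x^*)+\theta f(w)$. Substituting this into (13), subtracting $(1-\theta)f(x^*)$ and dividing by $\theta$, we obtain

$$f(x^*)\le f(w)+\frac\theta{2\lambda}\|w-x^*\|^2.$$

Letting $\theta\downarrow0$ gives $f(x^*)\le f(w)$. □

Theorem 1 contains [1, Theorem 2]. If Assumption 1 also holds, the iterates are bounded by (12), so accumulation points exist. Assumption 3 is in fact automatic, because $g$ is Lipschitz continuous [7], but we do not need this.

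## 5 Comparisons and consequences

Table 1 lists the tools used by the original proof, by the standard argument described in Section 1, and by the present proof.

**Table 1:** Ingredients of the three proofs.

| Ingredient | Proof in [1] | Standard argument | This paper |
|---|---|---|---|
| Direction estimates of the form (8) | yes | yes | yes |
| Lipschitz continuity of $\nabla F$ | yes | yes | no |
| Taylor expansion or integration of $\nabla F$ | yes | yes | no |
| Continuity of $\nabla F$ at accumulation points | yes | yes | no |
| Rademacher's theorem and generalized Hessians | yes | no | no |
| Analysis of a rejected step | yes | no | no |
| Argument by contradiction | yes | no | no |

The general frameworks of [2, 10] also avoid Lipschitz gradients. They work with Clarke subgradients or subderivatives, and they address stationarity of the function on which the line search is run. To use them here one would still have to prove Lemma 2 and pass from stationary points of $F$ to minimizers of $f$. Lemma 3 and the proof of Theorem 1 need no generalized derivatives.

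The present argument also bypasses three repairable gaps in [1]. First, Lemma 3 there treats $\alpha_k/2$ as a rejected step, whereas the last rejected step is $2\alpha_k$. Second, it expands $F$ to second order at an intermediate point, although $F$ need not be twice differentiable. Third, the proof of Theorem 2 there infers $g(x^*)=0$ at an arbitrary accumulation point from a statement about the lower limit alone.

We close with two by-products, both of a kind familiar in line search theory [2, 4, 10].

**Remark 1.** Under the assumptions of Theorem 1, summing (12) gives

$$\sum_{k\ge0}\|g_k\|^2\le\frac{F(x_0)-\inf F}{\kappa}.$$

Hence the test $\|g_k\|<\epsilon$ is met after at most $(F(x_0)-\inf F)/(\kappa\epsilon^2)$ iterations. By Lemma 3, each iteration tries at most $m+1$ step lengths.

**Remark 2.** The proof does not rely on the smoothness of $F$ even implicitly. Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuous and bounded below, but not necessarily convex. Let $p(x)$ be any global minimizer in (3), and run Algorithm 1 with $g$ defined by (4). Lemmas 1–3 and the proof of Theorem 1 up to (13) apply unchanged. Thus $g_k\to0$, and every accumulation point satisfies (13), although it need not minimize $f$.

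In this setting $F$ can be nondifferentiable, so the other two proofs in Table 1 do not apply. For example, if $n=1$, $\lambda=1$ and $f(x)=\min\{|x|,1\}$, then $F$ has corners at $\pm3/2$.

## 6 Conclusion

For a convex function on $\mathbb{R}^n$ whose Moreau-Yosida regularization is bounded below and evaluated exactly, the convergence theorem for NCG follows from the definition of the regularization and elementary algebra. The formula for $\beta_k$ enters only through Lemma 2. The same proof therefore serves for any nonzero directions that satisfy estimates of the form (8) and are combined with Armijo backtracking.
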